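\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\numberwithin{thm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nash}{\textup{\textsc{Nash}}}
\newcommand{\Best}{\textup{\textsc{Best-Nash}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\slk}{sl}
\DeclareMathOperator{\sign}{sign}

\title[The complexity of semidefinite Nash equilibria]{Compressing bimatrix games
and the complexity of semidefinite Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

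\begin{document}

\begin{abstract}
We show that computing an inverse-polynomial approximate Nash equilibrium of an
$N\times N$ bimatrix game reduces in polynomial time to the same problem for a
two-player semidefinite game with density matrices of order $N^{1/2+o(1)}$.
Under the exponential time hypothesis for PPAD, the construction implies that
semidefinite games of order $n$ cannot be solved to inverse-polynomial accuracy in
time $2^{n^{2-\delta}}$ for any $\delta>0$. Time $2^{O(n^2)}$ suffices, up to a
polynomial factor. For finding a best equilibrium to an accuracy given in binary,
the exponent is $\Theta(n^2)$ under the usual exponential time hypothesis.

Without any complexity assumption, we also determine the worst-case length of the
generalized Lemke-Howson paths. For generic $m\times n$ semidefinite games with
$n\ge m\ge28$, it is $(2n/m)^{\Theta(m^2)}$ event points. The lower bound holds on
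an open set of games and for all labels simultaneously.
\end{abstract}

\maketitle

\section{Introduction}

A Nash equilibrium of an $n\times n$ bimatrix game can be found by solving one
linear program for each pair of supports, or by following a Lemke-Howson
path~\cite{lh}. Both methods take $2^{O(n)}$ steps. The paths can indeed be
exponentially long~\cite{svs}, and the problem is PPAD-complete even at
inverse-polynomial accuracy~\cite{cdt,dgp}. Quantitative lower bounds for
equilibrium computation are commonly based on the exponential time hypothesis for
PPAD of Babichenko, Papadimitriou and Rubinstein~\cite{bapr}; see~\cite{golowich}
for recent work in this direction.

In a \emph{semidefinite game}~\cite{itt}, the probability vectors are replaced by
density matrices. These games are the real form of non-interactive quantum games.
Bostanci and Watrous~\cite{bw} proved that approximating an equilibrium of a
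quantum game is in PPAD, so that the classical and the quantum problem are
equivalent under polynomial-time reductions. Ickstadt, Theobald, Tsigaridas and
Varvitsiotis~\cite{ittv} then extended the Lemke-Howson paths to semidefinite
games. Their paths consist of nonlinear branches which meet in \emph{event points},
the counterparts of pivoting steps.

These results leave open how much time the computation of an equilibrium takes.
There are two natural guesses. As shown in~\cite{ittv}, an equilibrium of an
$n\times n$ semidefinite game is governed by $2n$ complementary pairs of eigenvalues,
exactly as many as there are labels in a bimatrix game. This suggests an exponent
that is about linear in $n$. On the other hand, the eigenvectors contribute about
$n^2$ further parameters. To our knowledge, the available lower bounds for the running
time and for the path length all come from diagonal games, that is, from bimatrix
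games, and so their exponent is at most linear.

We show that the eigenvectors can carry a computation of quadratic size. Our main
result is a polynomial-time reduction from $N\times N$ bimatrix games to semidefinite
games of order $N^{1/2+o(1)}$, with inverse-polynomial accuracy on both sides
(Theorem~\ref{th:compression}). In the language of quantum games, $q$ qubits per
player make the equilibrium problem as hard as $(2-o(1))q$ classical bits do. Under
the exponential time hypothesis for PPAD, we deduce that there is a constant $C$ such
that an $n^{-C}$-equilibrium cannot be found in time $2^{n^{2-\delta}}$, for any
$\delta>0$ (Theorem~\ref{th:search}). Standard real algebraic algorithms need time
$2^{O(n^2)}$, up to a polynomial factor. Thus, under this hypothesis, there is no
semidefinite substitute for support enumeration with a comparable running time.

In Section~\ref{se:best} we consider the problem of finding an equilibrium that is
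best for the second player, to an accuracy given in binary. Under the usual
exponential time hypothesis, its complexity is $(2n/m)^{\Theta(m^2)}$ in the formats
$m\times n$ with $n=\lceil m^\gamma\rceil$, for every fixed rational $\gamma\ge1$.
For square games this is $2^{\Theta(n^2)}$.

For the Lemke-Howson paths we obtain an unconditional statement. In~\cite{ittv}, the
number of event points is shown to be finite under an algebraic assumption, and a
polynomial bound is ruled out by means of~\cite{svs}. We prove in
Section~\ref{se:lh} that for generic games with $n\ge m\ge28$ the worst-case number is
$(2n/m)^{\Theta(m^2)}$. The lower bound holds on an open set of games, whichever label
is dropped. Here ``generic'' means outside a proper algebraic subset. We neither assume
nor claim the non-degeneracy condition of~\cite[Definition~3.3]{ittv}.

All lower bounds come from one construction, developed in Sections~\ref{se:products}
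and~\ref{se:systems}. It rests on a known phenomenon in algebraic complexity theory.
Strassen~\cite{strassen} showed that a single product of $n\times n$ matrices
degenerates to $\Omega(n^2)$ independent scalar products; see~\cite{cgz,vc} for
products of several matrices. The constructions of Behrend~\cite{behrend} and of Ruzsa
and Szemer\'edi~\cite{rs} give $n^{2-o(1)}$ products without passing to a limit. Our
contribution is to make eigenvalue complementarity carry out these multiplications at
\emph{every} approximate equilibrium of a game. For this we adapt two classical devices,
imitation games~\cite{mt} and generalized matching pennies~\cite{cdt,dgp}.

\section{Preliminaries\label{se:prelim}}

\subsection{Exact and approximate equilibria}

We write $\sym_n$ for the real symmetric $n\times n$ matrices and $\sym_n^+$ for the
positive semidefinite ones. The Frobenius product and norm are
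$\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$, the spectral norm is $\|\cdot\|$, and
$[n]=\{1,\dots,n\}$. For a symmetric matrix $F$, set
\[
  \slk(F)\ =\ \lambda_{\max}(F)\,I-F\ \succeq\ 0 .
\]

An $m\times n$ semidefinite game is given by linear maps $\Phi_A:\sym_n\to\sym_m$ and
$\Phi_B:\sym_m\to\sym_n$. The players choose $X\in\sym_m^+$ and $Y\in\sym_n^+$ of trace
one and receive $p_A=\langle X,\Phi_A(Y)\rangle$ and $p_B=\langle Y,\Phi_B(X)\rangle$.
Because of the trace conditions, a game may also be specified by affine maps. With the
slack matrices $W=\slk(\Phi_A(Y))$ and $V=\slk(\Phi_B(X))$, the pair $(X,Y)$ is a
\emph{$\theta$-equilibrium} if
\[
  \langle X,W\rangle\le\theta\quad\text{and}\quad\langle Y,V\rangle\le\theta .
\]
The Nash equilibria are the $0$-equilibria, and they are characterized by $XW=0$, $YV=0$.

A game is \emph{normalized} if the entries of its two payoff tensors lie in $[-1,1]$.
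This holds whenever $\|\Phi_A(Y)\|,\|\Phi_B(X)\|\le1$ for all strategies. We study two
problems. The input of both is a normalized rational game and a rational
$\theta\in(0,1]$, of total bit length $L$.
\begin{itemize}
\item \Nash: find a rational $\theta$-equilibrium.
\item \Best: find a rational $\theta$-equilibrium with $p_B\ge p^*-\theta$, where $p^*$
is the maximum of $p_B$ over all Nash equilibria.
\end{itemize}
The real part of a Hermitian density matrix is a real density matrix. Hence our lower
bounds for these problems also apply to quantum games with complex strategies.

\subsection{Complexity hypotheses}

All algorithms are deterministic. The \emph{exponential time hypothesis} (ETH) states
that 3-SAT in $\nu$ variables requires time $2^{\Omega(\nu)}$. By the sparsification
lemma~\cite{ipz} and the textbook reduction, it implies that the subset sum problem for
$\nu$ positive integers with $O(\nu)$ bits cannot be solved in time $2^{o(\nu)}$.

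The \emph{exponential time hypothesis for PPAD}~\cite[Conjecture~1]{bapr} states that
the End-of-the-Line problem on $\nu$-bit strings, with circuits of size
$\tilde O(\nu)$, requires time $2^{\tilde\Omega(\nu)}$. The tildes hide polylogarithmic
factors. We use it through generalized circuits~\cite[Definitions~2 and~3]{bapr}. Such a
circuit has nodes with values in $[0,1]$, and each node is the output of at most one
gate. An assignment \emph{$\eps$-satisfies} the circuit if the following hold.
\begin{itemize}
\item The output of an arithmetic gate is within $\eps$ of the truncation to $[0,1]$ of
$\zeta$, $\zeta x_a$, $x_a+x_b$ or $x_a-x_b$, according to its type. Here $x_a,x_b$ are the
inputs and $\zeta\in[0,1]$ is a constant.
\item The output of a comparison gate is within $\eps$ of the truth value of $x_a<x_b$
whenever $|x_a-x_b|>\eps$.
\item The output of an OR, AND or NOT gate is within $\eps$ of the correct truth value
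whenever that value is determined by inputs lying within $\eps$ of $\{0,1\}$.
\end{itemize}

\begin{prop}[{\cite{rubinstein}, as stated in \cite[Section~1]{bapr}}]
\label{pr:gcircuit}
Under the exponential time hypothesis for PPAD, there is a constant $\eps_0>0$ such that
$\eps_0$-satisfying a generalized circuit with $N$ nodes requires time
$2^{\tilde\Omega(N)}$.
\end{prop}

\section{Products from eigenvalue complementarity\label{se:products}}

We first construct matrices whose Schur complements contain many independent products.

\begin{definition}
Let $k\ge1$, $D\ge2$ and $0<\eps\le\frac12$. A \emph{$(k,D,\eps)$-multiplier} of format
$(r,q)$ consists of a linear map
\[
  \R^{k\times D}\to\sym_q,\qquad
  \xi\mapsto T(\xi)=\begin{pmatrix}0&K^T\\K&C\end{pmatrix}
\]
with a zero block of order $r$, together with off-diagonal positions
$(a_j,b_j)\in[r]^2$ and \emph{gains} $\kappa_j\ge1$ for $j\in[k]$. Writing
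$\Psi(\xi,v)=K^T((1+v)I-C)^{-1}K$, we require
\[
  \|T(\xi)\|\le\eps\quad\text{and}\quad
  \Big|\kappa_j\Psi(\xi,v)_{a_jb_j}-\prod_{t=1}^D\xi_{jt}\Big|\le D\eps
\]
for all $\xi\in[-1,1]^{k\times D}$, $v\in[0,\eps]$ and $j\in[k]$.
\end{definition}

Part (a) of the next statement uses Strassen's quadratic weights. Part (b) uses
Behrend's spheres, in a form close to~\cite{ams}.

\begin{prop}\label{pr:multiplier}
For every $\eps\in(0,\frac12]$ there are $(k,D,\eps)$-multipliers with $k\le r^2/4$ in
the following formats, which do not depend on $\eps$.
\begin{enumerate}
\item[(a)] For all $D\ge2$ and $h=\lceil\sqrt k\rceil$: $r=2h$ and $q\le hD^2$.
\item[(b)] For $D=3$ and $k\ge2$: $r\le q\le\sqrt k\cdot2^{O(\sqrt{\log k})}$. In this
case all gains are at most $(k/\eps)^{O(1)}$.
\end{enumerate}
For rational $\eps$, they can be computed in time polynomial in $k$, $D$ and the bit
length of~$\eps$.
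\end{prop}

\begin{proof}
Let $S$ be a set of $k$ pairs $(a,b)\in[h]^d\times[h]^d$, and let $\rho,\Delta\ge0$ be
integers with $\rho\le\|b-a\|_2^2\le\rho+\Delta$ on $S$. We will choose these data at the
end.

Consider a graph with disjoint layers $0,\dots,D$. The layers $0$ and $D$ are copies of
$D\cdot[h]^d$, and their vertices are called terminals. The other layers are copies of
$[Dh]^d$. There are $r=2h^d$ terminals and $q\le D(Dh)^d$ vertices, and $k\le r^2/4$.
For $(a,b)\in S$, insert the path whose vertex in layer $t$ is $Da+t(b-a)$. Any edge of
this path determines $b-a$ and then $a$, so the paths are edge-disjoint. Give the $t$-th
edge the weight $\delta^{e(a,b)}\xi_{ab,t}$, where
\[
  \delta=\frac{\eps}{3q^{D+1}},\qquad e(a,b)=D\Delta+1+\|b-a\|_2^2-\rho .
\]
Let $T(\xi)$ be the weighted adjacency matrix, with the terminals listed first. Then
$\|T(\xi)\|\le q\delta\le\eps$.

Fix $(a,b)\in S$. Its position is the pair of endpoints of its path, and its gain is
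$\delta^{-De(a,b)}$. By the Neumann series, the entry of $\Psi$ in this position is a sum
over the walks between the two endpoints which have no terminal in their interior. A walk
with $l$ steps contributes $(1+v)^{1-l}$ times the product of its edge weights.

A walk with $D$ steps passes through the layers in order, and its increments
$u_1,\dots,u_D$ sum to $D(b-a)$. Hence $\sum_t\|u_t\|_2^2\ge D\|b-a\|_2^2$, with equality
only for the path of $(a,b)$. For every other walk with $D$ steps, the exponent of
$\delta$ is therefore at least $De(a,b)+1$. For a walk with $D+j$ steps, $j\ge1$, it is
at least $(D+j)(D\Delta+1)\ge De(a,b)+j$. After multiplication by the gain, the path of
$(a,b)$ contributes $(1+v)^{1-D}\prod_t\xi_{ab,t}$, and all other walks together
contribute at most
\[
  q^D\delta+\sum_{j\ge1}q^{D+j}\delta^j\ \le\ 3q^{D+1}\delta\ =\ \eps
\]
in absolute value. Since $0\le1-(1+v)^{1-D}\le(D-1)\eps$, we have a multiplier.

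For (a), take $d=1$, $\rho=0$, $\Delta=h^2$ and any $k$ pairs. For (b), take
$d=\lceil\sqrt{\log_2k}\rceil+1$ and $h=\lceil(dk)^{1/(2d-2)}\rceil$. The squared distance
takes at most $dh^2$ values, so one of them is attained by at least $h^{2d-2}/d\ge k$
pairs. Thus we can take $\Delta=0$, and all gains equal $\delta^{-3}$. Finally,
$h=2^{O(\sqrt{\log k})}$ and $h^{d-1}\le2^{d-1}\sqrt{dk}$, which gives the bound on $q$.
\end{proof}

\begin{example}
For $D=h=2$ in (a), the middle layer is used in only three vertices. Write
$x_{ab}=\xi_{ab,1}$ and $y_{ab}=\xi_{ab,2}$. The block of $\Psi(\xi,0)$ between the two
terminal layers is
\[
  \begin{pmatrix}
  \delta^6(x_{11}y_{11}+\delta^2x_{12}y_{21})&\delta^8x_{12}y_{12}\\
  \delta^8x_{21}y_{21}&\delta^6(x_{22}y_{22}+\delta^2x_{21}y_{12})
  \end{pmatrix},
\]
and it contains four independent products up to small errors.
\end{example}

Next we force the Schur complement into the strategy of the first player. We need a
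robust form of the imitation principle.

\begin{lemma}\label{le:imitation}
Let $P,Q,\Sigma\in\sym_r^+$ with $\tr P\le1$ and $\tr Q\ge\frac1{16}$. If
$\langle P,\slk(Q)\rangle\le\theta$ and $\langle Q,\Sigma\rangle\le\theta$, then
$\langle P,\Sigma\rangle\le64r(1+\|\Sigma\|)\theta$.
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_{\max}(Q)\ge1/(16r)$. Let $\Pi$ be the spectral projector of $Q$ for
the eigenvalues $\ge\lambda/2$, and let $\Pi'=I-\Pi$. From $Q\succeq\frac\lambda2\Pi$ and
$\slk(Q)\succeq\frac\lambda2\Pi'$ we see that $\langle\Pi,\Sigma\rangle$ and
$\langle P,\Pi'\rangle$ are at most $2\theta/\lambda$. Since
$\Sigma\preceq2\Pi\Sigma\Pi+2\Pi'\Sigma\Pi'$, we obtain
$\langle P,\Sigma\rangle\le2\langle\Pi,\Sigma\rangle+2\|\Sigma\|\langle P,\Pi'\rangle
\le4(1+\|\Sigma\|)\theta/\lambda$.
\end{proof}

For a multiplier and $U\in\sym_r$, define
\[
  H(\xi,U)\ =\ T(\xi)+\begin{pmatrix}\frac{\tr U}{r}I_r-U&0\\0&-I_{q-r}\end{pmatrix}.
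\]
For $Z\in\sym_q$, let $Z^\circ$ be its upper left $r\times r$ block.

\begin{lemma}\label{le:evaluation}
Let $\eps\le1/(64r)$, $256r\theta\le\eps^2$ and $\xi\in[-1,1]^{k\times D}$. Suppose that
$U\in\sym_r^+$ and $Z\in\sym_q^+$ have traces in $[\frac18,1]$ and satisfy
\[
  \langle U,\slk(Z^\circ)\rangle\le\theta,\qquad
  \langle Z,\slk(H(\xi,U))\rangle\le\theta .
\]
Then $|\kappa_jU_{a_jb_j}-\prod_t\xi_{jt}|\le D\eps+2^{12}r^2\kappa_j\theta$ for all
$j\in[k]$.
\end{lemma}

\begin{proof}
Put $H=H(\xi,U)$, $u=\tr U$ and $v=\lambda_{\max}(H)$. We have $v\ge0$, because $H^\circ$
has trace zero, and $v\le1/r+\eps\le1$. The Schur complement of the lower right block in
$\slk(H)$ is
\[
  \Sigma=(v-u/r)I+U-\Psi,\qquad\text{where }\Psi=\Psi(\xi,v).
\]
It satisfies $\Sigma\succeq0$ and $\slk(H)\succeq\Sigma\oplus0$, so that
$\langle Z^\circ,\Sigma\rangle\le\theta$. Moreover $0\preceq\Psi\preceq2\eps^2I$, and
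hence $\|\Sigma\|\le2$. Since $\slk(H)\succeq(0\oplus I_{q-r})-T(\xi)$, we also have
$\tr Z-\tr Z^\circ\le\theta+\eps$, and thus $\tr Z^\circ\ge\frac1{16}$.
Lemma~\ref{le:imitation} now gives
\[
  uv+\big\|U-\tfrac urI\big\|_F^2-\langle U,\Psi\rangle
  \ =\ \langle U,\Sigma\rangle\ \le\ 256r\theta\ \le\ \eps^2 .
\]
Therefore $uv+\|U-\frac urI\|_F^2\le3\eps^2$. This implies $v\le24\eps^2\le\eps$ and
$U\succeq\frac1{16r}I$. Consequently
$\tr\Sigma\le16r\langle U,\Sigma\rangle\le2^{12}r^2\theta$. Off the diagonal, $\Sigma$
agrees with $U-\Psi$, and the claim follows from the definition of a multiplier.
\end{proof}

\section{Polynomial systems as semidefinite games\label{se:systems}}

\subsection{Block games}

Let $2\le p\le4$. Partition the coordinates of each player into groups $0,1,\dots,p$,
where group $0$ serves as padding and may be empty. Denote the diagonal blocks of $X$ and
$Y$ by $X_i$ and $Y_i$, and their traces by $x_i$ and $y_i$. For $1\le i\le p$, let
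$F_i(Y)$ and $H_i(X)$ be affine symmetric matrix functions of the orders of $X_i$ and
$Y_i$, respectively. Let $\Lambda\ge1$ bound their norms on the strategy spaces, and set
$M=200\Lambda$. The associated \emph{block game} is
\begin{align*}
  \Phi_A(Y)&=(-MI)\oplus\bigoplus_{i=1}^p\big(F_i(Y)+My_iI\big),\\
  \Phi_B(X)&=(-MI)\oplus\bigoplus_{i=1}^p\big(H_i(X)-Mx_iI\big).
\end{align*}

\begin{lemma}\label{le:blocks}
At every $\theta$-equilibrium of a block game with $\theta\le1$, and for $1\le i\le p$,
\[
  x_i,y_i>\tfrac18,\qquad\langle X_i,\slk(F_i(Y))\rangle\le\theta,\qquad
  \langle Y_i,\slk(H_i(X))\rangle\le\theta .
\]
\end{lemma}

\begin{proof}
The slack matrices are block diagonal with $W_i\succeq\slk(F_i(Y))$ and
$V_i\succeq\slk(H_i(X))$. This gives the last two inequalities. Let
$\underline x=\min_{i\ge1}x_i$ and $\overline y=\max_{i\ge1}y_i$. The equilibrium
conditions yield $p_A\ge M\overline y-\Lambda-\theta$ and
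$p_B\ge-M\underline x-\Lambda-\theta$, while $p_A+p_B\le2\Lambda-My_0$. Hence
$\overline y+y_0-\underline x\le0.03$. Since $\underline x\le1/p\le\overline y+y_0$, we get
$x_i\ge1/p-0.03$ and $y_i\ge1-(p-1)(\overline y+y_0)\ge1/p-0.03(p-1)\ge0.16$.
\end{proof}

\subsection{The simulation theorem}

A \emph{$(k,D)$-system} consists of polynomials $f_0,\dots,f_N$ in $N\le k$ variables of
the form
\[
  f_i(z)=\ell_i(z)+\sum_{j=1}^kc_{ij}\prod_{t=1}^D\xi_{jt}(z),
\]
with affine functions $\ell_i$ and $\xi_{jt}$. We call $f_0$ the objective, and take
$f_0=0$ if none is specified. A point $z\in\R^N$ is an \emph{$\eta$-solution} if
\begin{equation}\label{eq:solution}
  \sum_{i=1}^Nf_i(z)(z_i'-z_i)\le\eta\qquad\text{for all }z'\in[-1,1]^N .
\end{equation}
Note that $z$ itself is not required to lie in the cube. The game cannot impose so many
inequalities, and the systems in our applications are designed accordingly.

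\begin{thm}\label{th:simulation}
Consider a $(k,D)$-system, a number $\eta\in(0,1]$ and a format $(r,q)$ from
Proposition~\ref{pr:multiplier}. Let $m\ge2r+1$, $n\ge r+q+1$ and $R=8(r+1)^2$. Then there
are a normalized $m\times n$ game, a number $\theta\in(0,1]$ and affine functions
$z(X)\in[-R,R]^N$ and $\tilde f_0(X)\in\R$ of the first player's strategy such that:
\begin{enumerate}
\item For every $\theta$-equilibrium $(X,Y)$, the point $z(X)$ is an $\eta$-solution and
$|\tilde f_0(X)-f_0(z(X))|\le\eta$.
\item Every common zero of $f_1,\dots,f_N$ in $[-1,1]^N$ equals $z(X)$ for some Nash
equilibrium $(X,Y)$.
\end{enumerate}
For rational data, the construction takes time polynomial in $m$, $n$ and the bit length of
the system and of $\eta$. For the format in Proposition~\ref{pr:multiplier}(b), the number
$1/\theta$ is polynomially bounded in $k$, $1/\eta$ and the largest absolute value of a
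coefficient.
\end{thm}

\begin{proof}
Rescaling the $\xi_{jt}$ and the $c_{ij}$, we may assume $|\xi_{jt}|\le1$ on $[-R,R]^N$.
Let $\Gamma\ge1$ bound all $|\ell_i|$ on this box and all sums $D\sum_j|c_{ij}|$. Put
$\eps=\eta/(8N\Gamma R^2)\le1/(64r)$. Take a $(k,D,\eps)$-multiplier of format $(r,q)$, and
let $\kappa$ be its largest gain.

We define a block game with $p=2$, in which $X_1,Y_1\in\sym_{r+1}$, $X_2\in\sym_r$ and
$Y_2\in\sym_q$. Since $2N\le r^2/2$, we can select $2N$ entries of $X_1$ above the diagonal.
Multiplied by $R$, they are denoted by $z_1,\dots,z_N,\sigma_1,\dots,\sigma_N$. With
$\sigma_0=0$, set
\[
  \tilde f_i(X)=\ell_i(z)+\sum_jc_{ij}\kappa_j(X_2)_{a_jb_j}+\Gamma\eps\,\sigma_i
  \qquad(0\le i\le N).
\]
Let $H_1(X)$ have the entry $\tilde f_i(X)$ in the position of $z_i$ and in the transposed
position, for $i\in[N]$, and zeros elsewhere. The other payoff blocks are
\[
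  F_1(Y)=Y_1,\qquad F_2(Y)=Y_2^\circ,\qquad H_2(X)=H(\xi(z),X_2).
\]
All these maps are affine, and we can take $\Lambda=(r+1)\Gamma(2+\kappa)$. Let
\[
  \theta=\min\Big\{\frac{\eps^2}{2^{12}r^2\kappa},\ \frac{\eta}{192(r+1)R\Lambda}\Big\}.
\]
We prove (1) and (2) for this game. Dividing the payoffs and $\theta$ by $2M$ then normalizes
it, and the assertions on the running time and on $1/\theta$ can be read off from the
formulas. We will use that a symmetric matrix of order $r+1$ is positive semidefinite if its
diagonal entries are at least $\frac1{8(r+1)}$ and its other entries are at most $1/R$ in
absolute value.

(1) By Lemmas~\ref{le:blocks} and~\ref{le:evaluation}, the number $\kappa_j(X_2)_{a_jb_j}$ is
within $2D\eps$ of $\prod_t\xi_{jt}(z)$. Therefore
\begin{equation}\label{eq:readout}
  |\tilde f_i(X)-f_i(z)|\le2\Gamma\eps+\Gamma\eps R\le2\Gamma R\eps\le\eta
  \qquad(0\le i\le N).
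\end{equation}
Given $z'\in[-1,1]^N$, let $X_1'\succeq0$ have the diagonal entries $x_1/(r+1)$, the entries
$z_i'/R$ in the positions of the $z_i$, and zeros elsewhere. It has the same trace as $X_1$.
Lemma~\ref{le:imitation}, applied to $X_1$, $Y_1$ and $\slk(H_1)$, gives
\[
  \frac2R\sum_{i=1}^N\tilde f_i(X)(z_i'-z_i)=\langle X_1'-X_1,H_1\rangle
  \le\langle X_1,\slk(H_1)\rangle\le192(r+1)\Lambda\theta\le\frac\eta R .
\]
By~\eqref{eq:readout}, replacing $\tilde f_i(X)$ by $f_i(z)$ changes the sum by at most
$4N\Gamma R^2\eps=\eta/2$. This proves~\eqref{eq:solution}.

(2) Let $z\in[-1,1]^N$ be a common zero. Since
$0\le\tr\Psi(\xi(z),v)\le2r\eps^2$, there is a $v\in[0,\eps]$ with $rv=\tr\Psi(\xi(z),v)$.
Define $x_1,x_2$ by $x_1+x_2=1$ and $M(x_2-x_1)=v$, and put
\[
  X_2=(x_2/r-v)I+\Psi(\xi(z),v)\succeq0 .
\]
This matrix has trace $x_2$. By the definition of a multiplier, there are
$\sigma_i\in[-1,1]$ for which $\tilde f_1=\dots=\tilde f_N=0$. Let $X_1\succeq0$ have the
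diagonal entries $x_1/(r+1)$, encode $z$ and $\sigma$, and be zero elsewhere. Set
$X=0\oplus X_1\oplus X_2$.

Then $H_1(X)=0$, and the Schur complement of the lower right block in $vI-H_2(X)$ vanishes.
Hence $\lambda_{\max}(H_2(X))=v$, and the eigenspace is the image of a $q\times r$ matrix $J$
whose upper block is $I_r$. Both blocks $1$ and $2$ of $\Phi_B(X)$ have the largest eigenvalue
$-Mx_1=v-Mx_2>-M$. So for all $y_1,y_2\ge0$ with sum one, the matrix
\[
  Y=0\oplus\frac{y_1}{r+1}I\oplus\frac{y_2}{\|J\|_F^2}JJ^T
\]
is a best response to $X$. Choose $y_1,y_2$ such that
$y_1(M+\frac1{r+1})=y_2(M+\|J\|_F^{-2})$. Then $\Phi_A(Y)$ is a positive multiple of the
identity outside the padding, and $X$ is a best response to~$Y$.
\end{proof}

\begin{remark}\label{re:parameters}
The proof of (1) uses the equilibrium property only through Lemma~\ref{le:blocks}. It therefore
remains valid if we add blocks $3$ and $4$ with arbitrary affine payoffs, and if the functions
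$\ell_i$ and $\xi_{jt}$ also depend affinely on $X_4$. We only have to choose the rescaling and
the bounds $\Gamma$ and $\Lambda$ so that they hold for all strategies and all blocks.
\end{remark}

\section{Compressing bimatrix games\label{se:compression}}

We pass through an intermediate problem. An instance of the \emph{box problem} consists of
rational affine functions $\ell_1,\dots,\ell_N:[-1,1]^N\to[-1,1]$ and an accuracy
$\alpha\in(0,\frac12]$. The task is to find $x\in[-1,1]^N$ with
\[
  \ell_i(x)(x'-x_i)\le\alpha\qquad\text{for all }i\in[N]\text{ and }x'\in[-1,1].
\]
We call $\ell_i$ the incentive of the variable $x_i$. Variables in other intervals of length at
most $B$, with incentives bounded by $B$, can be brought into this form at the cost of a factor
$B^2$ in the accuracy.

\begin{prop}\label{pr:box}
Let $k=N\lceil\log_2(2/\alpha)\rceil$. The box problem reduces in polynomial time to one instance
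of \Nash{} for an $n\times n$ game, where one can achieve either
\begin{enumerate}
\item[(a)] $n=O(\sqrt k)$, or
\item[(b)] $\sqrt k\le n\le\sqrt k\cdot2^{O(\sqrt{\log k})}$ and $1/\theta\le(N/\alpha)^{O(1)}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $d=\lceil\log_2(2/\alpha)\rceil$. We use the classical iteration for the sign function given
by $\omega(u)=2u/(1+u^2)$. This map is odd and $2$-Lipschitz, and it sends all of $\R$ into
$[-1,1]$. Its $d$-th iterate satisfies $\omega^d(u)=\tanh(2^d\operatorname{artanh}u)$ for $|u|<1$,
and $\omega^d(1)=1$. For $|u|\le1$ this yields
\begin{equation}\label{eq:sign}
  |u|-u\,\omega^d(u)\le2|u|\exp(-2^{d+1}|u|)\le2^{-d}.
\end{equation}
Introduce variables $z_{ij}$ for $i\in[N]$, $j\in[d]$, and abbreviate
$z_{i0}=\ell_i(z_{1d},\dots,z_{Nd})$. The polynomials
\[
  f_{ij}=2z_{i,j-1}-z_{ij}-z_{ij}z_{i,j-1}^2
        =(1+z_{i,j-1}^2)\big(\omega(z_{i,j-1})-z_{ij}\big)
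\]
form a $(k,3)$-system. Apply Theorem~\ref{th:simulation} with $\eta=2^{-4d-2}$ and $m=n=r+q+1$,
using either format from Proposition~\ref{pr:multiplier}.

A $\theta$-equilibrium gives an $\eta$-solution $z$. Taking $z'_{ij}=\omega(z_{i,j-1})$
in~\eqref{eq:solution} shows that $|z_{ij}-\omega(z_{i,j-1})|\le\sqrt\eta$ for all $i,j$. Let $x_i$
be the point of $[-1,1]$ nearest to $z_{id}$. Then $|x_i-z_{id}|\le\sqrt\eta$. The linear part of
$\ell_i$ has $1$-norm at most one, so $|z_{i0}-\ell_i(x)|\le\sqrt\eta$. By induction,
$|z_{ij}-\omega^j(\ell_i(x))|\le(2^{j+1}-1)\sqrt\eta$. Hence
$|x_i-\omega^d(\ell_i(x))|\le2^{-d}$, and~\eqref{eq:sign} gives
$|\ell_i(x)|-x_i\ell_i(x)\le2^{1-d}\le\alpha$.
\end{proof}

\begin{thm}\label{th:compression}
Let $\alpha\in(0,\frac12]$ and $k=N\log_2(2N/\alpha)$. Finding an $\alpha$-equilibrium of an
$N\times N$ bimatrix game with rational payoffs in $[0,1]$ reduces in polynomial time to finding a
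$\theta$-equilibrium of one normalized $n\times n$ semidefinite game, where one can achieve either
\begin{enumerate}
\item[(a)] $n=O(\sqrt k)$, with $\theta$ of polynomial bit length, or
\item[(b)] $n\le\sqrt k\cdot2^{O(\sqrt{\log k})}$, with $1/\theta\le(N/\alpha)^{O(1)}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $(A,B)$ be the bimatrix game. Take variables $x,y\in[0,1]^N$ and $w,v\in[-N-1,N+1]$. The
incentives of $x_i$, $w$, $y_j$ and $v$ are
\[
  (Ay)_i-w,\qquad\|x\|_1-1,\qquad(B^Tx)_j-v,\qquad\|y\|_1-1,
\]
which are affine on this box. Consider a solution with accuracy $\beta/(N+1)$, where
$\beta=\alpha/3$. Let $\mu=\max_i(Ay)_i\in[0,N]$. Compare $x$ with a unit vector attaining this
maximum, and compare $w$ with $(N+1)\sign(\|x\|_1-1)$. The sum of these $N+1$ inequalities is
\[
  \mu-x^TAy+(N+1)\big|\|x\|_1-1\big|\le\beta .
\]
Since $x^TAy\le\|x\|_1\mu$, it follows that $|\|x\|_1-1|\le\beta$ and $\mu-x^TAy\le\beta$. The same
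holds for the second player. For $\bar x=x/\|x\|_1$ and $\bar y=y/\|y\|_1$ we obtain
\[
  \max_i(A\bar y)_i-\bar x^TA\bar y\le2\beta+\|x-\bar x\|_1\le\alpha,
\]
and likewise for $B$. Now apply Proposition~\ref{pr:box}, with $2N+2$ variables and an accuracy
of order $\alpha/N^3$.
\end{proof}

\begin{thm}\label{th:search}
Assume the exponential time hypothesis for PPAD. There are constants $c,C>0$ such that, for
$n\times n$ semidefinite games,
\begin{enumerate}
\item[(a)] \Nash{} cannot be solved in time $2^{n^2/(\log n)^c}L^{O(1)}$;
\item[(b)] \Nash{} with $\theta=n^{-C}$ cannot be solved in time $2^{n^{2-\delta}}L^{O(1)}$ for any
$\delta>0$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $\eps_0\le\frac16$ in Proposition~\ref{pr:gcircuit}. Given a generalized circuit with
$N$ nodes, take one variable in $[0,1]$ for each node. The output $x_c$ of an arithmetic gate with
affine expression $g$ gets the incentive $g-x_c$. The outputs of comparison, OR, AND and NOT gates get
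the incentives
\[
  x_b-x_a,\qquad x_a+x_b-\tfrac12,\qquad x_a+x_b-\tfrac32,\qquad\tfrac12-x_a,
\]
and all remaining nodes get the incentive zero.

A solution with accuracy $\eps_0^2$ is an $\eps_0$-satisfying assignment. Indeed, if $\bar g$ is the
truncation of $g$, then $(\bar g-x_c)^2\le(g-x_c)(\bar g-x_c)\le\eps_0^2$. Whenever one of the other
gates prescribes a truth value, its incentive points to that value and has absolute value at least
$\eps_0$.

So we have a box problem with $N$ variables and constant accuracy. Proposition~\ref{pr:box} turns it
into a game with $n^2=O(N)$, or into a game with $n^2=N^{1+o(1)}$ and $\theta\ge n^{-C}$ for a fixed
integer $C$. Both claims follow from Proposition~\ref{pr:gcircuit}.
\end{proof}

\section{Best equilibria and matching upper bounds\label{se:best}}

For bimatrix games, finding a best equilibrium is NP-hard~\cite{gz}. We now determine the exponent for
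semidefinite games. We use the following result~\cite[Theorem~13.22]{bpr}. For $s$ polynomial sign
conditions of degree at most $d$ in $e$ variables, with coefficients of bit length $\tau$, one can
decide feasibility and compute an algebraic solution in time $s^{e+1}d^{O(e)}\tau^{O(1)}$. The first of
the next two bounds is a routine consequence.

\begin{prop}\label{pr:algorithms}
For $m\le n$, the problems \Best{} and \Nash{} can be solved in time $2^{O(n^2)}L^{O(1)}$, and also in
time $n^{O(m^2)}L^{O(1)}$.
\end{prop}

\begin{proof}
The Nash equilibria are the pairs $(P^2,Q^2)$ arising from symmetric matrices $P,P',Q,Q'$ and scalars
$w,v$ with
\[
  wI-\Phi_A(Q^2)=P'^2,\quad vI-\Phi_B(P^2)=Q'^2,\quad PP'=0,\quad QQ'=0
\]
and $\tr P^2=\tr Q^2=1$. Summing squares gives one quartic equation in $O(n^2)$ variables. We maximize
$v=p_B$ by binary search, compute a solution, and round it to nearby rational density matrices. This
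proves the first bound.

For the second bound, let $(X,Y^*)$ be a Nash equilibrium with $p_B=p^*$, and let $0<\mu<\frac12$. Let
$Y\succ0$ maximize
\[
  p_B(X,Y)+\mu\log\det Y-\tfrac12\|\Phi_A(Y-Y^*)\|_F^2
\]
subject to $\tr Y=1$. Comparing with $(1-\mu)Y^*+\frac\mu nI$ and using $\log\det Y\le0$, we find
\[
  \big(p^*-p_B(X,Y)\big)+\tfrac12\|\Phi_A(Y-Y^*)\|_F^2\le n^{O(1)}\mu\log(1/\mu).
\]
Both terms on the left are nonnegative. Fix a rational $\mu$ of polynomial bit length for which the right
side is at most $\theta^2/128$. Then $(X,Y)$ is a $\theta/4$-equilibrium with $p_B\ge p^*-\theta/4$. By the
Lagrange condition,
\begin{equation}\label{eq:barrier}
  Y=\mu\big(vI-\Phi_B(X)+\Phi_A^*(Z)\big)^{-1}
\end{equation}
for some $v\in\R$ and $Z\in\sym_m$, where $\Phi_A^*$ is the adjoint map.

It thus suffices to search among the $\theta/4$-equilibria of the form~\eqref{eq:barrier}. We express
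semidefiniteness by the signs of the coefficients of characteristic polynomials, and clear denominators.
This gives $O(n)$ sign conditions of degree $O(n^2)$ in the $O(m^2)$ variables $(X,Z,v)$. We conclude by
binary search and rounding as before.
\end{proof}

\begin{thm}\label{th:best}
Assume ETH and fix a rational $\gamma\ge1$. For $m\times n$ games with $n=\lceil m^\gamma\rceil$, the
problem \Best{} can be solved in time $(2n/m)^{O(m^2)}L^{O(1)}$, but not in time
$(2n/m)^{o(m^2)}L^{O(1)}$.
\end{thm}

\begin{proof}
The upper bound is Proposition~\ref{pr:algorithms}. For the lower bound we group the items of a subset sum
instance, as in reductions to $k$-SUM~\cite{pw}. Consider $\nu$ positive integers with sum $S$ and an integer
target $\tau$. Split them into $N=\lceil\nu/l\rceil$ groups of at most $l$ items, and set $D=2^l+1$. Let
$u_{i1},\dots,u_{iD}\in[0,\frac12]$ list, with repetitions, all subset sums of group $i$ divided by $2S$. Then
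\[
  f_0(z)=\Big(\sum_{i=1}^Nz_i-\frac\tau{2S}\Big)^2,\qquad
  f_i(z)=-\prod_{t=1}^D(z_i-u_{it})\quad(i\in[N])
\]
is an $(N+1,D)$-system. Apply Theorem~\ref{th:simulation} with the format from
Proposition~\ref{pr:multiplier}(a) and $\eta=\frac12(4NS)^{-D}$. Put $\beta=1/(128S^2)$, so that
$\eta\le\beta$.

If the instance is solvable, then $f_0,\dots,f_N$ have a common zero in the cube. Hence some Nash equilibrium
has $\tilde f_0\le\beta$.

Conversely, let $z$ be an $\eta$-solution. Choosing $z_i'=\sign f_i(z)$ gives
$\sum_{i\ge1}(|f_i|-z_if_i)\le\eta$. Each summand is at least $|f_i|/2$, since $D$ is odd and thus $z_if_i<0$
for $|z_i|>\frac12$. So $|f_i|\le2\eta$, and $z_i$ is within $1/(4NS)$ of some $u_{it}$. If the instance is not
solvable, this implies $f_0(z)\ge1/(16S^2)=8\beta$. In that case every $\theta$-equilibrium has
$\tilde f_0\ge7\beta$.

Now subtract $\beta^{-1}\tilde f_0(X)I$ from $\Phi_B(X)$. This does not change the slack matrices. Since
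$|p_B|\le1$ before the change, we get $p^*\ge-2$ in the solvable case, and $p_B\le-6$ at all
$\theta$-equilibria otherwise. After renormalizing, one call to \Best{} therefore decides the instance.

The reduction takes time polynomial in $\nu$, $D$ and $n$. It needs $m\ge4h+1$ and $n\ge hD^2+2h+1$, where
$h=\lceil\sqrt{N+1}\rceil$. For $\gamma=1$, take $l=1$ and $m=n=11h+1$. For $\gamma>1$, take $m=4h+1$ and
$l=\lceil\frac{\gamma-1}{5}\log_2\nu\rceil$. Then $m=\Theta(\sqrt{\nu/\log\nu})$ and $D^2=o(m^{\gamma-1})$, so
the condition on $n$ holds for large $\nu$. In both cases $m^2\log(2n/m)=O(\nu)$, and an algorithm as in the
statement would solve subset sum in time $2^{o(\nu)}$.
\end{proof}

\section{On the length of the Lemke-Howson paths\label{se:lh}}

We follow the homotopy description in~\cite[Section~4]{ittv}. A \emph{label} is one of the $m+n$ coordinates of
the two players. For a label $k$, the game $G(t)$ arises from $G$ by adding the bonus $te_ke_k^T$ to
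$\Phi_A(Y)$ or to $\Phi_B(X)$, according to the owner of the label. Consider the triples $(X,Y,t)$ in which
$t\ge0$ and $(X,Y)$ is a Nash equilibrium of $G(t)$. Such a triple is an \emph{event point} if strict
complementarity fails, that is, if
\[
  \det(X+W)\det(Y+V)=0 .
\]
(In~\cite{ittv}, the end of the path is counted as well.) By a \emph{Lemke-Howson path} we mean any continuous
path of triples from some value $t_0\ge1$ to $t=0$. This includes the paths of~\cite{ittv}, where $t_0$ is taken
sufficiently large. Such paths exist by~\cite[Theorem~4.1]{ittv}, since connected semialgebraic sets are
path-connected.

The ranks of $X$ and $W$ are lower semicontinuous and their sum is at most $m$. Hence $\rank X$ is constant along
any arc without event points.

\begin{remark}
Long paths in bimatrix games do not by themselves give long paths in nearby semidefinite games. In a diagonal game,
add an arbitrarily small positive multiple of the all-ones matrix to $\Phi_A(Y)$ and to $\Phi_B(X)$. By the
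Perron-Frobenius theorem, the largest eigenvalues are then simple for all strategies, labels and bonuses. The
perturbed game has no event points at all.
\end{remark}

For the upper bound we combine the dimension count from~\cite{nrs} with a B\'ezout bound, as was done for
semidefinite programs in~\cite{fs}. A bihomogeneous count gives the dependence on both $m$ and $n$.

\begin{thm}\label{th:lh-upper}
Let $2\le m\le n$. Outside a proper algebraic subset of the space of $m\times n$ games, every label has at most
$(2n/m)^{13m^2}$ event points.
\end{thm}

\begin{proof}
We treat a label of the first player; the other case is identical. Every event point gives a solution, in complex
symmetric matrices and complex scalars, of
\begin{gather}
  XW=0,\quad YV=0,\quad\tr X=\tr Y=1,\quad\det(X+W)\det(Y+V)=0,\label{eq:event1}\\
  \Phi_A(Y)+te_ke_k^T=wI-W,\qquad\Phi_B(X)=vI-V.\label{eq:event2}
\end{gather}
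Let $d_n=\binom{n+1}2$. The complex symmetric matrices $Y$ of rank $j$ form an irreducible variety of dimension
$d_n-d_{n-j}$. The pairs $(Y,V)$ with $YV=0$ form a vector bundle of rank $d_{n-j}$ over it. This bundle is an
irreducible cone of dimension $d_n$, on which the homogeneous polynomial $\det(Y+V)$ does not vanish identically.
The same holds for $(X,W)$. Hence the tuples $(X,W,Y,V,w,v,t)$ satisfying~\eqref{eq:event1} form a set of dimension
at most $(d_m-1)+(d_n-1)+3-1=d_m+d_n$.

As $X,Y\neq0$, for each such tuple the equations~\eqref{eq:event2} impose $d_m+d_n$ independent linear conditions on
the game. So the incidence variety has at most the dimension of the space of games, and its fibers are finite outside a
proper algebraic subset. This subset does not contain all real games.

Now fix a game with a finite fiber and eliminate $V$. Split the variables into $(X,W,w,v,t)\in\C^d$, where
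$m^2\le d=2d_m+3\le3m^2$, and $Y\in\C^{d_n}$. Apart from the determinant, all equations have bidegree at most $(2,1)$.
They define a linear section of the corresponding Segre-Veronese variety, which has degree $2^d\binom{d+d_n}{d}$. By the
B\'ezout inequality~\cite[Theorem~1]{heintz}, the number of solutions is at most
\[
  (m+n)\,2^d\binom{d+d_n}{d}\le2n\Big(\frac{4en^2}{m^2}\Big)^{3m^2}
  \le\Big(\frac{2n}m\Big)^{13m^2}.\qedhere
\]
\end{proof}

\begin{thm}\label{th:lh-lower}
There is a constant $c>0$ with the following property. For all $n\ge m\ge28$ there is a nonempty open set of
$m\times n$ games in which, for every label, every Lemke-Howson path contains at least $(2n/m)^{cm^2}$ event points.
\end{thm}

\begin{proof}
Let $h=\lfloor m/28\rfloor$, $N=h^2$, $D=\lfloor\sqrt{n/(2h)}\rfloor$ and $g=4h+5$. Then $D\ge3$ and
$D\ge\sqrt{2n/m}$. We build a block game with four blocks. Block $4$ is a clock that is moved by the bonus. Blocks $1$ and
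$2$ evaluate a Chebyshev polynomial of degree $D^N$ at the clock, and block $3$ converts the value into a rank.

The blocks of the first player have the orders $2h+1$, $2h$, $g$, $2$, and those of the second player have the orders
$2h+1$, $q\le hD^2$, $g$, $2$. They fit, because $8h+8\le m$ and $hD^2+6h+8\le n$.

At the end we conjugate the first player's strategies by the reflection $I-\frac2m\mathbf 1\mathbf 1^T$, and the second
player's by $I-\frac2n\mathbf 1\mathbf 1^T$. In the block coordinates, the bonus of each label then has the form $tbb^T$,
where $b$ is a unit vector whose entries have absolute value at least $\beta=2/n$. Put $\gamma=\beta^2/40$ and define the
clock
\[
  s(X)=4(X_4)_{22}/\gamma-2 .
\]

\emph{Step 1: The polynomial.} The Chebyshev polynomial $T_D$ is a product of $D$ real affine functions. Let $K\ge1$ be a
Lipschitz constant for it on $[-R,R]$, where $R=8(2h+1)^2$, and let $\lambda=1/(4K^2)$. With $z_0=s(X)$, consider the
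$(N,D)$-system
\[
  f_i=\lambda^i\big(T_D(z_{i-1})-z_i\big)\qquad(i\in[N]).
\]
Suppose that $s\in[-1,1]$ and that $z\in[-R,R]^N$ is an $\eta$-solution. Take $z_i'=T_{D^i}(s)$ in~\eqref{eq:solution}
and write $u_i=|z_i'-z_i|$, with $u_0=0$. By the Cauchy-Schwarz inequality,
\[
  \eta\ \ge\ \sum_i\lambda^i(u_i^2-Ku_{i-1}u_i)
      \ \ge\ (1-K\sqrt\lambda)\sum_i\lambda^iu_i^2\ \ge\ \tfrac12\lambda^Nu_N^2 .
\]
We fix $\eta$ so small that this forces $|z_N-T_{D^N}(s)|<1/(8g^2)$.

\emph{Step 2: The ranks.} Let $G^0$ be the block game for this system from the proof of Theorem~\ref{th:simulation} and
Remark~\ref{re:parameters}, with
\[
  F_3(Y)=Y_3,\qquad H_3(X)=(1-z_N)\,e_1e_1^T-X_3,\qquad F_4=H_4=0 .
\]
Let $s_j=\cos(j\pi/D^N)$ for $0\le j\le D^N$, and consider a Nash equilibrium of $G^0$ with $s(X)=s_j$. By Step~1,
$|z_N-(-1)^j|<1/(8g^2)$. By Lemmas~\ref{le:blocks} and~\ref{le:imitation}, both $Y_3$ and $X_3$ are supported on the top
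eigenspace of $H_3$.

If $j$ is even, then $\langle X_3-\frac{x_3}gI,H_3\rangle\ge0$ gives
\[
  \big\|X_3-\tfrac{x_3}gI\big\|_F^2\le|1-z_N|\,x_3<x_3^2/g^2 .
\]
Hence $X_3\succ0$ and $\rank X\ge g$.

If $j$ is odd, then $(H_3)_{11}>0$, while $H_3$ is negative semidefinite on $e_1^\perp$. So its largest eigenvalue is simple,
and $Y_3$ has rank one. It follows that the kernel of $W_3\succeq\slk(Y_3)$ has dimension at most one. The padding block of
$W$ is positive definite, and therefore $\dim\ker W\le4h+4<g$.

Limits of equilibria of converging games are equilibria, and the strategy spaces are compact. By semicontinuity of the rank,
$G^0$ thus has an open neighborhood $\mathcal N$ with the following property. At every Nash equilibrium of every game in
$\mathcal N$, we have $x_4,y_4>\frac18$, and
\begin{equation}\label{eq:ranks}
  s(X)=s_j\quad\Longrightarrow\quad
  \begin{cases}\rank X\ge g&\text{if $j$ is even},\\ \rank X<g&\text{if $j$ is odd}.\end{cases}
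\end{equation}

\emph{Step 3: The clock.} For $\tau>0$, let $G^\tau$ arise from $G^0$ by keeping $M$ and setting
\[
  F_4(Y)=\tau\diag\big(0,\ 2(Y_4)_{22}/\gamma-1\big),\qquad H_4=\tau\diag(0,-1).
\]
Let $t_1=\tau/\beta^2$. Fix $\tau$ so small that $t_1\le1$ and $G^\tau(t)\in\mathcal N$ for all labels and all
$t\in[0,t_1]$.

If the second player receives no bonus, then $(Y_4)_{22}=0$ at every equilibrium, and so $F_4=\tau\diag(0,-1)$. For $t=0$
this in turn forces $(X_4)_{22}=0$, that is, $s=-2$. We claim that $s\ge2$ at every equilibrium of $G^\tau(t_1)$.

First let the label belong to the first player, and number the coordinates of block $4$ by $1$ and $2$. The matrix
$W+t_1bb^T$ is block diagonal, and its fourth block has the form $\diag(\mu,\mu+\tau)$. From $W\succeq0$ we get
$\mu\ge t_1b_1^2\ge\tau$. Rows $1$ and $2$ of $WX=0$ read
\[
  \mu\,e_1^TX=t_1b_1\,b^TX,\qquad(\mu+\tau)\,e_2^TX=t_1b_2\,b^TX .
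\]
Thus $e_2^TX=\rho\,e_1^TX$ with $|\rho|\ge\beta/2$, and hence $(X_4)_{22}=\rho^2(X_4)_{11}$. This gives
$(X_4)_{22}\ge\beta^2x_4/5>\gamma$.

If the label belongs to the second player, the same computation gives $(Y_4)_{22}>\gamma$. Then the second diagonal entry of
$F_4(Y)$ is positive, so $(X_4)_{11}=0$ and $(X_4)_{22}=x_4>\gamma$. In both cases $s\ge2$, as claimed.

\emph{Step 4: The event points.} By compactness again, $G^\tau$ has an open neighborhood in which every game $G$ has the
following properties for every label. We have $G(t)\in\mathcal N$ for $0\le t\le t_1$, all equilibria of $G(0)$ satisfy $s<-1$,
and all equilibria of $G(t_1)$ satisfy $s>1$.

Take a Lemke-Howson path of such a game, and consider its part after the last visit to $t=t_1$. For each $j\in[D^N]$, this part
contains an arc on which $s$ moves from $s_{j-1}$ to $s_j$ without leaving $[s_j,s_{j-1}]$. By~\eqref{eq:ranks}, the ranks of $X$
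at the two ends differ, so the arc contains an event point. A value of $s$ lies in at most two of these intervals. Hence the
number of distinct event points is at least
\[
  \tfrac12D^N\ \ge\ D^{N/3}\ \ge\ (2n/m)^{h^2/6}.
\]
Since $h\ge m/56$, the theorem follows.
\end{proof}

A nonempty open set is not contained in a proper algebraic subset. Thus Theorems~\ref{th:lh-upper} and~\ref{th:lh-lower}
together show that, for $n\ge m\ge28$, the worst-case path length of generic games is $(2n/m)^{\Theta(m^2)}$.

\section{Conclusion and outlook}

Although their equilibria are described by only $2n$ pairs of eigenvalues, $n\times n$ semidefinite games are at least as hard
as bimatrix games with $n^{2-o(1)}$ strategies. Under the respective exponential time hypotheses, this determines the exponent of
the running time up to a polylogarithmic factor for \Nash{} and up to a constant factor for \Best. For the number of event points
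the corresponding statement is unconditional.

Several questions remain. At inverse-polynomial accuracy, our reduction loses the factor $2^{O(\sqrt{\log N})}$ that comes from
Behrend's construction, and we do not know whether some loss is necessary. Our algorithms do not reach the bound $(2n/m)^{O(m^2)}$
when $n/m$ is unbounded but $n=m^{1+o(1)}$. Finally, the games with long paths use payoffs of very different magnitudes, and our
results say nothing about the path lengths of random games.

\end{document}
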